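# Profile Redundancy and Distinguishability Across Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

The profile of a sample lists how often its symbols occur and discards their labels. For profiles of $n$ i.i.d. draws over an arbitrary alphabet, Acharya, Das, and Orlitsky showed that the redundancy, and the logarithm of the number of distributions distinguishable with constant error, both equal $n^{1/3}$ up to logarithmic factors. We determine how these quantities vary with the accuracy required, without logarithmic gaps. Given $b\le n^{2/3}$ nats of advice about the source, the redundancy is of order $n^{1/3}\exp(-\Theta((b/n^{1/3})^{3/5}))$. Hence $\Theta(n^{1/3}\log^{5/3}n)$ nats are necessary and sufficient for bounded redundancy. At error probability $e^{-t}$, the logarithm of the number of distinguishable distributions is $\Theta(n^{1/3})$ for $1\le t\le n^{1/3}$, and $\Theta(\sqrt{n/t}\,\log(et/n^{1/3}))$ from there until $t$ is proportional to $n$. Both results come from matching bounds on the metric entropy of profile distributions. In particular, their packing number at any fixed $\ell_1$ distance is $\exp(\Theta(n^{1/3}\log^{5/3}n))$.

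## 1 Introduction

The cost of compressing an unknown source and the difficulty of identifying it both depend on how many substantially different distributions it may have. That number in turn depends on how large a difference counts as substantial. We find this dependence for profiles of i.i.d. sequences.

### 1.1 Redundancy, distinguishability, and packing

Logarithms are natural. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless a parameter is said to be fixed. Let $\mathcal P$ be a collection of distributions on a countable set.

In compression, a code designed for $Q$ and used on a source $P$ loses $D(P\|Q)$ nats. Suppose the encoder and decoder both receive $b$ nats of advice about $P$, and use it to choose among at most $e^b$ codes. The smallest loss they can guarantee is

$$\overline R_b(\mathcal P)=\inf_{|\mathcal Q|\le e^b}\ \sup_{P\in\mathcal P}\ \min_{Q\in\mathcal Q}D(P\|Q).$$

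The usual *redundancy* is $\overline R(\mathcal P)=\overline R_0(\mathcal P)$.

In testing, a subcollection is *$\epsilon$-distinguishable* if a single decision rule identifies each of its members, from one observation, with error probability at most $\epsilon$. Let $M(\mathcal P,\epsilon)$ be the largest size of such a subcollection. By [2, Eq. (1)],

$$(1-\epsilon)\log M(\mathcal P,\epsilon)\le \overline R(\mathcal P)+\log 2. \tag{1}$$

One may instead ask only that every pair be distinguishable. The *Bhattacharyya distance* is $B(P,Q)=-\log\sum_x\sqrt{P(x)Q(x)}$. The *packing number* $N(\mathcal P,t)$ is the largest number of members of $\mathcal P$ with pairwise distances $B\ge t$. The total variation distance satisfies

$$1-e^{-B}\le d_{\rm TV}\le\sqrt{1-e^{-2B}}, \tag{2}$$

so constant $t$ corresponds to packing at a constant $\ell_1$ distance.

### 1.2 Patterns and profiles

The redundancy of i.i.d. sequences grows without bound with the alphabet size. Orlitsky, Santhanam, and Zhang [14] avoided this by coding the *pattern*, in which symbols are numbered in order of first appearance. The pattern of banana is 123232.

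The probability of a pattern depends only on its *profile*, the multiset of nonzero symbol counts, here $\{1,2,3\}$. The profile is therefore a sufficient statistic, and patterns and profiles have the same redundancy.

Let $\Phi^n$ be the set of profiles of length $n$, and let $p^{(n)}$ be the distribution of the profile of $n$ independent draws from $p$. As in [2], $\mathcal I_\Phi^n$ is the collection of all $p^{(n)}$, with $p$ ranging over distributions on finite or countable alphabets.

### 1.3 Previous results

The bound $\overline R(\mathcal I_\Phi^n)=O(\sqrt n)$ is from [14]. Shamir [15] and Garivier [8] gave lower bounds of the form $n^{1/3-o(1)}$. Acharya, Das, and Orlitsky [2] found the correct power. In bits, they proved

$$0.3\,n^{1/3}\le \overline R(\mathcal I_\Phi^n)\le n^{1/3}\log^2n,$$

with corresponding bounds on $\log M$ at constant error. Acharya, Das, Jafarpour, Orlitsky, and Suresh [1] lowered the upper bound to $O(n^{1/3}\log^{4/3}n)$. Tang [16] used KL covers to obtain that order for worst-case redundancy as well.

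In their analysis of profile maximum likelihood, Han and Shiragur [11] constructed covers of $\mathcal I_\Phi^n$ at a range of polynomial scales. Up to logarithmic or small polynomial factors, their covers have log-size $\sqrt{n/t}$ at scale $t$. We show that this power is correct above $t=n^{1/3}$, and that below this point the true growth in $1/t$ is only polylogarithmic.

### 1.4 New results

Define

$$F(t)=\begin{cases} n^{1/3}\,\log^{5/3}\big(e\,n^{1/3}/t\big), & t\le n^{1/3},\\[3pt] \sqrt{n/t}\;\log\big(e\,t/n^{1/3}\big), & t\ge n^{1/3}.\end{cases}$$

Theorem 19 shows that for absolute constants $c,C>0$ and all large $n$,

$$c\,n^{1/3}e^{-C(b/n^{1/3})^{3/5}}\le \overline R_b(\mathcal I_\Phi^n)\le C\,n^{1/3}e^{-c(b/n^{1/3})^{3/5}},\qquad 0\le b\le n^{2/3}, \tag{3}$$

$$\log M(\mathcal I_\Phi^n,e^{-t})=\Theta\big(F(\max\{t,n^{1/3}\})\big),\qquad 1\le t\le 2^{-15}n, \tag{4}$$

$$\log N(\mathcal I_\Phi^n,t)=\Theta\big(F(t)\big),\qquad e^{-n^{1/5}}\le t\le 2^{-14}n. \tag{5}$$

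The setting of [2] is $b=0$ and constant $t$, where (3) and (4) give $\Theta(n^{1/3})$ with no logarithmic factor. Our main contribution is the dependence on $b$ and $t$, which has three consequences.

- **Advice.** Reducing the redundancy to any fixed positive constant takes $\Theta(n^{1/3}\log^{5/3}n)$ nats of advice.
- **Reliability.** For $\epsilon\le1/e$, inequality (1) is tight up to a constant factor exactly when $\log(1/\epsilon)=O(n^{1/3})$. At error $e^{-an}$, for a small constant $a>0$, the number of distinguishable distributions is $n^{\Theta(1/\sqrt a)}$.
- **Packing versus distinguishability.** At any fixed $\ell_1$ distance in $(0,2)$, the packing number has logarithm $\Theta(n^{1/3}\log^{5/3}n)$. The two notions contrasted in [2, §1.1] thus differ by a factor $\Theta(\log^{5/3}n)$ in the exponent.

The two regimes meet at the fixed point $F(t)=t=n^{1/3}$, as the general relation between metric entropy and redundancy [12, 19] suggests. We do not determine leading constants, and we make no claim of tightness outside the stated ranges.

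We keep the framework of [2]: Poisson sampling, three ranges of probabilities, and error-correcting codes. The local analysis is modeled on covers for sums of Bernoulli variables. For those sums, Daskalakis and Papadimitriou [4] used moment matching, and Diakonikolas, Kane, and Stewart [5] found the tight dependence $\exp(\Theta(\log^2(1/\epsilon)))$ on the radius $\epsilon$. We prove a counterpart for unordered Poisson counts. At accuracy $e^{-r}$, each range of counts one standard deviation wide contributes order $r^2$ nats, and there are order $(n/r)^{1/3}$ such ranges. This accounts for the exponent $5/3$.

### 1.5 Outline

Section 2 collects the tools. Section 3 proves the upper bounds. Section 4 proves the lower bounds and derives (3)–(5). Proofs of the lemmas are in the Appendix.

## 2 Preliminaries

Both $D$ and $B$ add over independent coordinates and do not increase under data processing. Jensen's inequality gives $D\ge2B$. The *diameter* of a collection is the supremum of $B$ over its pairs.

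### 2.1 Poisson sampling

Let $\Lambda$ be a multiset of positive numbers with finite sum. Draw an independent ${\rm poi}(\lambda)$ count for each $\lambda\in\Lambda$, and let $P_\Lambda$ be the distribution of the multiset of nonzero counts. Then $P_{\nu p}$ is the profile distribution of ${\rm poi}(\nu)$ draws from $p$. The redundancy and diameter of a class of multisets mean those of the corresponding $P_\Lambda$. We write ${\rm poi}(\lambda,x)=e^{-\lambda}\lambda^x/x!$.

**Lemma 1.**

(i) *For $0\le\lambda\le\lambda'$, we have $B({\rm poi}(\lambda),{\rm poi}(\lambda'))=\frac12(\sqrt{\lambda'}-\sqrt\lambda)^2$ and $D({\rm poi}(\lambda)\|{\rm poi}(\lambda'))\le4(\sqrt{\lambda'}-\sqrt\lambda)^2$.*

(ii) *If $X\sim{\rm poi}(\lambda)$ and $u\ge0$, then $\Pr(|\sqrt X-\sqrt\lambda|\ge u)\le2e^{-u^2}$.*

(iii) ([2, Lemma 3]) *If $X\sim{\rm poi}(\lambda_0)$ with $\lambda_0>0$, then*
$$\mathbb E\,\frac{{\rm poi}(\lambda,X)\,{\rm poi}(\lambda',X)}{{\rm poi}(\lambda_0,X)^2}=\exp\frac{(\lambda-\lambda_0)(\lambda'-\lambda_0)}{\lambda_0}.$$

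The next lemma returns from Poisson sampling to a fixed length, at both small and large distances.

**Lemma 2.** *Let $n\ge14$.*

(i) *For every set $\mathcal S$ of sources, $\overline R(\{p^{(n)}:p\in\mathcal S\})\le2\overline R(\{P_{2np}:p\in\mathcal S\})$.*

(ii) *If $B(P_{2np},P_{2nq})\le n/4$, then $B(p^{(n)},q^{(n)})\le2B(P_{2np},P_{2nq})$.*

(iii) *For all $p,q$, we have $B(p^{(n)},q^{(n)})\ge B(P_{np/2},P_{nq/2})-2e^{-n/6}$.*

### 2.2 Redundancy and packing

**Lemma 3.** *Suppose each multiset in a class is a union $\Lambda_1\cup\dots\cup\Lambda_g$ with $\Lambda_i\in\mathcal C_i$. Then the redundancy of the class is at most the sum of the redundancies of the $\mathcal C_i$, and likewise for the diameter.*

The following are consequences of the classical cutoff-rate and Bhattacharyya bounds [7].

**Lemma 4.**

(i) *A collection of redundancy at most $\tau\le1/4$ has diameter at most $4\tau$.*

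(ii) *If $\log N(\mathcal P,t)\ge b+t/2+1$, then $\overline R_b(\mathcal P)\ge t/2$.*

**Lemma 5.** *For $t\ge3$,*
$$\min\{N(\mathcal P,2t),\lfloor e^t\rfloor\}\le M(\mathcal P,e^{-t})\le N(\mathcal P,t/4).$$

### 2.3 Counting

**Lemma 6.** *Let $y\ge1$.*

(i) *There are $e^{O(y^{1/3})}$ multisets of positive integers whose squares sum to at most $y$.*

(ii) *At most $(e^5(1+y))^m$ nonnegative integer vectors $(k_1,\dots,k_m)$ satisfy $\sum_jk_jj^4\le ym^5$.*

We also use two published results.

**Lemma 7** (Warren [18]; see [9, Corollary 2.1])**.** *Any $s\ge v$ real polynomials of degree at most $d\ge1$ in $v$ variables attain at most $(8eds/v)^v$ sign vectors in $\{-,0,+\}^s$.*

**Lemma 8** (Birman and Solomjak [3]; see [17, Theorem 2.7.5])**.** *For every $\eta>0$, the nonincreasing vectors in $[0,y]^k$ can be partitioned into $\exp(O(y\sqrt k/\eta))$ sets of Euclidean diameter at most $\eta$.*

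## 3 Upper bounds

Set $\nu=2n$, take an integer $2\le m\le n^{1/3}$, and let $\delta=(150m)^{-2}$. Split a multiset $\Lambda$ of sum $\nu$ into

$$\Lambda_{\rm low}=\Lambda\cap(0,\delta],\qquad \Lambda_{\rm med}=\Lambda\cap(\delta,\delta m^4],\qquad \Lambda_{\rm high}=\Lambda\cap(\delta m^4,\infty).$$

We describe each part at two accuracies. Part (i) of Lemmas 9, 10, and 12 serves for distances above $n^{1/3}$, and part (ii) for distances below it. Throughout, $r$ is an integer with $1\le r\le n$.

### 3.1 The low and high parts

Very small parameters mostly produce singletons, so one number describes them well enough.

**Lemma 9.** *Consider multisets of sum at most $\nu$.*

(i) *Those with all elements at most $\delta$ can be partitioned into at most $2\nu$ classes of diameter at most $\nu\delta+\log(4\nu)$.*

(ii) *Those with all elements at most $e^{-2r}\nu^{-3}$ can be partitioned into $O(e^r\sqrt n)$ classes of redundancy at most $8e^{-r}$.*

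The high part has $O(n/m^2)$ elements, and we describe their sorted square roots. Part (i) below sharpens the logarithm in the entropy bound for the monotone cone in [6].

**Lemma 10.** *The possible $\Lambda_{\rm high}$ can be partitioned*

(i) *into $\exp(O(m\log(2+n/m^3)))$ classes of diameter at most $3n/m^2$;*

(ii) *into $\exp(O(n^{1/3}+rn/m^2))$ classes of redundancy and diameter $O(e^{-2r}n/m^2)$.*

### 3.2 The medium part

The *width* of an interval $(x,x+\Delta]$ is $h=\Delta/\sqrt x$. Call the interval a *bin* if

$$h\le1/10\qquad\text{and}\qquad h^4\le3x/m^2.$$

The intervals $I_j=(\delta j^4,\delta(j+1)^4]$, $1\le j<m$, partition the medium range. Their widths satisfy $h\le15j\sqrt\delta=j/(10m)$, so $h^4\le2.25\,\delta j^4/m^2$ and they are bins. Every interval $(x,2x]$ with $0<x\le\delta$ is also a bin.

The *record* of $\Lambda$ in a bin is the pair $(k,s)$, where $\lambda_1,\dots,\lambda_k$ are its elements in the bin and

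$$s=\Big\lfloor\sum_{i=1}^k\frac{\lambda_i-x}{\Delta}\Big\rfloor\in\{0,\dots,k\}.$$

In the medium range, $\sum_js_jj^4\le\sum_jk_jj^4\le\nu/\delta$. Lemma 6(ii) with $y=150^2\nu/m^3$ gives

$$\log\#\{\text{lists of records in }I_1,\dots,I_{m-1}\}=O\big(m\log(2+n/m^3)\big). \tag{6}$$

We divide the contents of each bin into nearly centered groups. Given $\lambda_0>0$, represent a multiset $\{\lambda_1,\dots,\lambda_k\}$ by the numbers $a_i=(\lambda_i-\lambda_0)/\sqrt{\lambda_0}$. Let $\mathcal G(\lambda_0,k,r)$ be the class of $k$-element multisets with

$$\Big|\sum_ia_i\Big|\le0.3,\qquad k\,\big(\max_ia_i-\min_ia_i\big)^4\le r.$$

**Lemma 11.** *The elements of $\Lambda$ in $J$ disjoint bins can be split into at most $J+6\nu/(rm^2)$ groups, each belonging to some $\mathcal G(\lambda_0,k,r)$. Given the bins and $r$, the number of groups and their parameters $(\lambda_0,k)$ depend only on the records.*

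The next lemma is the main local estimate. Its bounds do not depend on $k$ or $\lambda_0$.

**Lemma 12.**

(i) *$\mathcal G(\lambda_0,k,1)$ has diameter at most $\log2$.*

(ii) *$\mathcal G(\lambda_0,k,r)$ can be partitioned into $e^{O(r^2)}$ classes of redundancy at most $12e^{-r}$.*

The proof starts from the average over permutations in [2, Lemma 9]. Like the analysis of permutation mixtures by Han and Niles-Weed [10], it exploits centering and an expansion by degree. Terms of degree above $6r$ are negligible. The remaining terms are polynomials in $6r$ power sums, and Lemma 7 bounds the number of their rounded values.

### 3.3 Combining the parts

**Theorem 13.** *There is an absolute constant $r_0$ such that for all large $n$ and all integers $r_0\le r\le n^{1/4}$, the collection $\mathcal I_\Phi^n$ can be partitioned into $\exp(O(n^{1/3}r^{5/3}))$ classes, each of redundancy and diameter less than $n^{1/3}e^{-r}$.*

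*Proof.* Take $m=\lceil(n/r)^{1/3}\rceil$. For $r_0\ge8$ and large $n$, we have $r\le n^{1/4}\le m\le n^{1/3}$.

To the medium bins add the bins $(2^{-j}\delta,2^{1-j}\delta]$ for $1\le j\le J_0$, where
$$J_0=\lceil\log_2(e^{2r}\nu^3)\rceil=O(r+\log n)=O(m).$$
The elements below these bins are at most $e^{-2r}\nu^{-3}$. Classify $\Lambda$ by the following data.

1. *The records in all bins.* Each added bin holds at most $\nu2^{J_0}/\delta$ elements. With (6), the number of possibilities has logarithm $O(m\log(2+r)+(r+\log n)^2)=O(mr^2)$.
2. *The class in Lemma 12(ii) of each group from Lemma 11.* There are at most $m+J_0+6\nu/(rm^2)=O(m)$ groups, which contribute $O(mr^2)$ to the logarithm.
3. *The class in Lemma 9(ii) of the elements below all bins.* This contributes $O(r+\log n)$.
4. *The class of $\Lambda_{\rm high}$ in Lemma 10(ii).* Since $n/m^2\le mr$, this contributes $O(mr^2)$.

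The number of classes is therefore $\exp(O(mr^2))=\exp(O(n^{1/3}r^{5/3}))$.

Each of the $O(m)$ component classes in items 2 and 3 has redundancy at most $12e^{-r}$. By Lemma 4(i), each has diameter at most $48e^{-r}$. The high part adds $O(mre^{-2r})$ to both quantities. By Lemma 3, every class has redundancy and diameter $O(me^{-r})$.

If $r_0$ is large enough, this is at most $\frac14n^{1/3}e^{-r}$. By Lemma 2(i) and (ii), passing to length $n$ costs at most a factor of two. ∎

**Theorem 14.** *There is an absolute constant $C_1$ such that for all large $n$ and $C_1n^{1/3}\le t\le n$,*
$$\log N(\mathcal I_\Phi^n,t)=O(F(t)).$$

*Proof.* Classify $\Lambda$ by its medium records and by the classes of its low and high parts in Lemmas 9(i) and 10(i). Considering $m\le n^{1/4}$ and $m>n^{1/4}$ separately shows that $\log n=O(m\log(2+n/m^3))$. So there are $\exp(O(m\log(2+n/m^3)))$ classes.

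Apply Lemma 11 with $r=1$, then Lemmas 12(i) and 3. Each class has diameter at most
$$\nu\delta+\log(4\nu)+\frac{3n}{m^2}+\Big(m+\frac{6\nu}{m^2}\Big)\log2\ \le\ \frac{An}{m^2}$$
for an absolute constant $A\ge1$, because $m\le n^{1/3}$.

Choose $m=\lceil2\sqrt{An/t}\rceil$, which lies in $[2,n^{1/3}]$ if $C_1=16A$. The diameters are then at most $t/4$, and by Lemma 2(ii) they are at most $t/2$ at length $n$. A packing at distance $t$ has at most one member in each class. Finally, $n/m^3\le(t/n^{1/3})^{3/2}$, so the number of classes is $\exp(O(F(t)))$. ∎

## 4 Lower bounds

Both constructions index multisets of sum $n/2$ by the words of an error-correcting code. Lemma 2(iii) then transfers their distances to $\mathcal I_\Phi^n$.

### 4.1 Small distances

Let $r$ be an integer with $500\le r\le n^{1/4}/4$, and put
$$m=\lfloor(n/(4r))^{1/3}\rfloor\ge4r,\qquad J=\lfloor m/(3r)\rfloor\ge m/(6r).$$
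The *windows*
$$W_j=\big(m^2+3(j-1)rm,\ m^2+3jrm\big],\qquad1\le j\le J,$$
are disjoint subsets of $(m^2,2m^2]$.

Let $\Sigma=\{0,\dots,\lfloor e^r\rfloor-1\}^{r^2}$. For $\omega\in\Sigma$, the *cell* $\Lambda_j(\omega)$ consists of the $r^2$ parameters
$$\lambda_i=m^2+(3j-2)rm+\frac{(i-1)m}{r}+me^{-2r}\omega_i,\qquad1\le i\le r^2.$$
The last term is at most $me^{-r}\le m/(2r)$, so the cell lies in the middle third of $W_j$.

A cell has order $r$ parameters per standard deviation, so its counts overlap heavily. Even so, changing a single parameter has a detectable effect that changes in the others cannot cancel.

**Lemma 15.** *If $\omega\ne\omega'$, then $d_{\rm TV}(P_{\Lambda_j(\omega)},P_{\Lambda_j(\omega')})\ge e^{-25r}$.*

The proof uses the symmetric statistic $\prod_i(X_i-z)$ of the counts, whose mean vanishes when $z$ is one of the parameters. A similar isolation of individual parameters underlies the lower bound in [5].

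**Theorem 16.** *For all large $n$ and all integers $500\le r\le n^{1/4}/4$,*
$$\log N\big(\mathcal I_\Phi^n,\ n^{1/3}e^{-51r}\big)\ge\tfrac1{80}\,n^{1/3}r^{5/3}.$$

*Proof.* A Hamming ball of radius $J/2$ in $\Sigma^J$ has at most $2^J|\Sigma|^{J/2}$ words. Greedy selection therefore gives a code $\mathcal C\subseteq\Sigma^J$ of minimum distance at least $J/2$ with
$$\log|\mathcal C|\ge J\Big(\frac{r^2(r-1)}2-\log2\Big)\ge\frac{Jr^3}4\ge\frac{mr^2}{24}\ge\frac{n^{1/3}r^{5/3}}{80}.$$

A codeword specifies $J$ cells, whose parameters sum to at most $2m^2Jr^2\le n/6$. Add one more parameter, necessarily at least $n/3$, to make the sum $n/2$.

Let $P,P'$ be the profile distributions of two codewords, with expectations $\mathbb E,\mathbb E'$. Let $\mathcal J$ be the set of the $d\ge J/2$ cells in which they differ, and put $\gamma=e^{-25r}$. For each $j\in\mathcal J$, Lemma 15 gives a set $A_j$ of cell profiles whose probability under the second codeword exceeds that under the first by at least $\gamma$.

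Let $Z$ count the $j\in\mathcal J$ for which the profile generated by cell $j$ lies in $A_j$. This is a sum of $d$ independent indicators, and $\mathbb E'Z-\mathbb EZ\ge\gamma d$. However, $Z$ is not a function of the overall profile. Let $\widetilde Z$ instead count the $j\in\mathcal J$ for which the part of the overall profile lying in $W_j$ belongs to $A_j$.

Say that a symbol of cell $j$ *strays* if its count falls outside $W_j$, and that the extra symbol strays if its count is at most $2m^2$. For large $n$, either event requires $|\sqrt X-\sqrt\lambda|\ge r/\sqrt8$, where $X$ is the count and $\lambda$ its mean. The number $Y$ of strays is a sum of independent indicators. By Lemma 1(ii), its mean under either codeword is at most
$$\mu=4Jr^2e^{-r^2/8}\le\gamma^2J/8,$$
where the inequality uses $r\ge500$. A stray affects at most two windows, so $|\widetilde Z-Z|\le2Y$.

By Cauchy–Schwarz, Hoeffding's lemma, and $e^{4\gamma}-1\le1$,
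$$\mathbb Ee^{\pm\gamma\widetilde Z}\le\big(\mathbb Ee^{\pm2\gamma Z}\big)^{1/2}\big(\mathbb Ee^{4\gamma Y}\big)^{1/2}\le\exp\Big(\pm\gamma\,\mathbb EZ+\frac{\gamma^2d}4+\frac\mu2\Big),$$
and the same holds for $\mathbb E'$. Since $\widetilde Z$ is a function of the profile, Cauchy–Schwarz also gives $e^{-2B(P,P')}\le\mathbb Ee^{\gamma\widetilde Z}\cdot\mathbb E'e^{-\gamma\widetilde Z}$. Hence
$$B(P,P')\ge\frac12\Big(\gamma^2d-\frac{\gamma^2d}2-\mu\Big)\ge\frac{\gamma^2J}{16}\ge2n^{1/3}e^{-51r}.$$
The loss $2e^{-n/6}$ in Lemma 2(iii) is less than half of the right side for large $n$. ∎

### 4.2 Large distances

When there are few symbols, sorting their counts is enough to tell two multisets apart.

**Lemma 17.** *Let $\Lambda,\Lambda'$ have $k$ elements each, and let $x,x'$ be the sorted vectors of their square roots. Then*
$$B(P_\Lambda,P_{\Lambda'})\ge\tfrac1{16}\|x-x'\|_2^2-2k.$$

The logarithmic factor in $F$ comes from spreading the mass over many scales.

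**Theorem 18.** *For all large $n$ and $n^{1/3}\le t\le2^{-14}n$,*
$$\log N(\mathcal I_\Phi^n,t)\ge2^{-11}F(t).$$

*Proof.* Put
$$m=\lfloor2^{-7}\sqrt{n/t}\rfloor,\qquad L=\lfloor\log_4(2^{-15}n/m^3)\rfloor,\qquad \xi=\sqrt{n/(16mL)}.$$
Then $m\ge2^{-8}\sqrt{n/t}$. Also $2^{-15}n/m^3\ge64(t/n^{1/3})^{3/2}$, which gives $L\ge\log(et/n^{1/3})$.

Given $\omega\in\{0,1\}^{L\times m}$, take for each $1\le j\le L$ and $1\le i\le m$ a block of $4^j$ equal parameters with square root
$$2^{-j}\xi\Big(1+\frac{2i-2+\omega_{j,i}}{2m}\Big).$$
These parameters sum to less than $4mL\xi^2=n/4$. Add one parameter to make the sum $n/2$. It is the largest one, and the order of the blocks does not depend on $\omega$. There are $k\le2m4^L$ parameters in all.

By Hoeffding's inequality, a Hamming ball of radius $mL/4$ contains at most an $e^{-mL/8}$ fraction of the binary words. So there is a code with at least $e^{mL/8}$ words and minimum distance at least $mL/4$.

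Each differing bit adds $\xi^2/(4m^2)$ to $\|x-x'\|_2^2$. Distinct codewords thus have $\|x-x'\|_2^2\ge2^{-8}n/m^2$, and Lemma 17 gives
$$B\ge2^{-12}n/m^2-4m4^L\ge2^{-13}n/m^2\ge2t.$$
By Lemma 2(iii), the distances at length $n$ are at least $t$. Finally, $mL/8\ge2^{-11}F(t)$. ∎

### 4.3 Matching the bounds

**Theorem 19.** *Statements (3), (4), and (5) hold for all sufficiently large $n$, with absolute constants.*

*Proof.* We omit the argument $\mathcal I_\Phi^n$. Note that $F(t)=\Theta(n^{1/3})$ when $t$ is within a constant factor of $n^{1/3}$.

*Packing.* For $t\ge C_1n^{1/3}$, the upper bound is Theorem 14. For smaller $t$, apply Theorem 13 with $r=\max\{r_0,\lceil\log(n^{1/3}/t)\rceil\}$. Each class then has diameter less than $t$, and so holds at most one member of a packing.

For $t\ge n^{1/3}$, the lower bound is Theorem 18. For smaller $t$, let $r=\lfloor\frac1{51}\log(n^{1/3}/t)\rfloor$. Apply Theorem 16 if $r\ge500$, and otherwise use $N(t)\ge N(n^{1/3})$. In all cases $r=O(n^{1/5})$, so the theorems apply. This proves (5).

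*Redundancy.* Put $u=(b/n^{1/3})^{3/5}\le n^{1/5}$. Take one code for each class of Theorem 13 with $r=r_0$. Mixing these codes uniformly adds at most the logarithm of their number to the divergence. Therefore
$$\overline R_b\le\overline R=O(n^{1/3}), \tag{7}$$
which is the upper bound in (3) for bounded $u$.

For larger $u$, take $r=\lfloor c'u\rfloor\ge r_0$, where the constant $c'$ is small enough that Theorem 13 gives at most $e^b$ classes. Then $\overline R_b\le n^{1/3}e^{-r}$.

For the lower bound, take $r=\max\{500,\lceil14(1+u)\rceil\}$ and $t=n^{1/3}e^{-51r}$. Since $14^{5/3}>80$, Theorem 16 gives
$$\log N(t)\ge b+n^{1/3}\ge b+t/2+1.$$
Lemma 4(ii) yields $\overline R_b\ge t/2$. This proves (3).

*Distinguishability.* For $t\le4n^{1/3}$, the upper bound follows from (1) and (7). For larger $t$, it follows from Lemma 5 and (5).

For the lower bound, put $T=\max\{t,n^{1/3}\}$. By Lemma 5,
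$$M(e^{-t})\ge M(e^{-T})\ge\min\{N(2T),\lfloor e^T\rfloor\}.$$
By (5), $\log N(2T)=\Theta(F(T))$, and also $F(T)\le T$. This proves (4). ∎

## Appendix

**Proof of Lemma 1.** The formula for $B$ and part (iii) follow by summing the exponential series. The inequality $\log x\le x-1$ gives
$$D({\rm poi}(\lambda)\|{\rm poi}(\lambda'))\le(\lambda'-\lambda)^2/\lambda'\le4(\sqrt{\lambda'}-\sqrt\lambda)^2.$$
For (ii), the Chernoff bound on either tail beyond a point $x\ge0$ is $\exp(-D({\rm poi}(x)\|{\rm poi}(\lambda)))$. Since $D\ge2B$, this is at most $\exp(-(\sqrt x-\sqrt\lambda)^2)$. ∎

**Proof of Lemma 2.** Given a profile of length $j\ge n$, write down a sequence with that profile, retain $n$ uniformly chosen positions, and take their profile. This map does not depend on $p$, and by exchangeability it sends $p^{(j)}$ to $p^{(n)}$. In particular, $B_j=B(p^{(j)},q^{(j)})$ is nondecreasing in $j$. As a profile determines its length,
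$$e^{-B(P_{\nu p},P_{\nu q})}=\sum_j{\rm poi}(\nu,j)\,e^{-B_j}. \tag{8}$$
Chernoff bounds give $\eta:=\Pr({\rm poi}(2n)<n)\le e^{-0.3n}$ and $\Pr({\rm poi}(n/2)>n)\le e^{-n/6}$.

(i) Given a code $Q$ with finite divergence, condition it on length at least $n$ and subsample to obtain $Q'$ on $\Phi^n$. The chain rule and data processing give $D(P_{2np}\|Q)\ge(1-\eta)D(p^{(n)}\|Q')$.

(ii) Let $y=e^{-B(P_{2np},P_{2nq})}$, so that $y\ge e^{-n/4}\ge2\eta$. By (8), $e^{-B_n}\ge(y-\eta)/(1-\eta)$. This is at least $y^2$, because
$$y-\eta-(1-\eta)y^2=(1-y)\big(y-\eta(1+y)\big)\ge0.$$

(iii) By (8), $e^{-B(P_{np/2},P_{nq/2})}\ge(1-e^{-n/6})e^{-B_n}$. Take logarithms. ∎

**Proof of Lemma 3.** The profile of the union is a function of the independent profiles of its parts. Additivity and data processing give the claim for $B$. For redundancy, choose a code $Q_i$ for each $\mathcal C_i$, and apply the same two facts to the distribution of the union of independent profiles drawn from the $Q_i$. ∎

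**Proof of Lemma 4.** Suppose $P_1,\dots,P_K$ have pairwise distances at least $t$, and $D(P_i\|Q)\le\tau$ for all $i$. By $D\ge2B$ and Cauchy–Schwarz,
$$e^{-\tau}\le\Big\langle\frac1K\sum_i\sqrt{P_i},\ \sqrt Q\Big\rangle^2\le\Big\|\frac1K\sum_i\sqrt{P_i}\Big\|_2^2\le\frac1K+\Big(1-\frac1K\Big)e^{-t}. \tag{9}$$

For (i), take $K=2$. Then $e^{-t}\ge2e^{-\tau}-1\ge1-2\tau\ge e^{-4\tau}$.

For (ii), given at most $e^b$ codes, assign each member of a largest packing to its best code. Some code receives $K\ge e^{t/2+1}\ge1+e^{t/2}$ members. For such $K$, the right side of (9) is at most $e^{-t/2}$. ∎

**Proof of Lemma 5.** If $P(A^c)\le\epsilon$ and $P'(A)\le\epsilon$, then Cauchy–Schwarz on $A$ and on $A^c$ gives
$$e^{-B(P,P')}\le2\sqrt\epsilon. \tag{10}$$
An $e^{-t}$-distinguishable collection thus has pairwise distances at least $t/2-\log2\ge t/4$.

Conversely, take at most $e^t$ distributions with pairwise distances at least $2t$. Under $P_i$, the maximum-likelihood rule errs with probability at most $\sum_{j\ne i}e^{-B(P_i,P_j)}\le e^{-t}$. ∎

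**Proof of Lemma 6.** (i) For every $\beta>0$, the count is at most
$$e^{\beta y}\prod_{j\ge1}(1-e^{-\beta j^2})^{-1}\le\exp\Big(\beta y+\beta^{-1/2}\int_0^\infty-\log(1-e^{-x^2})\,dx\Big).$$
The integral is finite. Take $\beta=y^{-2/3}$.

(ii) Use the analogous bound with $\beta=1/(ym^4)$, together with $(1-e^{-x})^{-1}\le1+1/x$. The count is at most
$$e^m\prod_{j\le m}(1+ym^4/j^4)\le e^m(1+y)^m(m^m/m!)^4\le(e^5(1+y))^m.\qquad∎$$

**Proof of Lemma 9.** (i) The probability that no symbol repeats is
$$\prod_\lambda e^{-\lambda}(1+\lambda)\ge e^{-\sum\lambda^2/2}\ge e^{-\nu\delta}.$$
Conditioned on this event, the number of singletons has mean $\sum\lambda/(1+\lambda)\le\nu$, so it is below $2\nu$ with probability at least $1/2$. Hence for some $0\le j<2\nu$, the profile consisting of $j$ singletons has probability at least $e^{-\nu\delta}/(4\nu)$. Classify by the least such $j$. Within a class, this one profile contributes at least $e^{-\nu\delta}/(4\nu)$ to $e^{-B}$.

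(ii) Let $s$ be the sum of the multiset. Classify by $s'$, where $\sqrt{s'}$ is $\sqrt s$ rounded up to a multiple of $e^{-r}$. The code $Q$ draws a length $S\sim{\rm poi}(s')$. It then outputs $S$ singletons with probability $1-e^{-r}$, and a uniform element of $\Phi^S$ otherwise.

Under the source, $S\sim{\rm poi}(s)$, and the event $E$ that some symbol repeats has probability at most $\sum\lambda^2\le e^{-2r}\nu^{-2}$. Since $|\Phi^S|\le2^S$, the chain rule and Lemma 1(i) give
$$D(P_\Lambda\|Q)\le4e^{-2r}-\log(1-e^{-r})+\mathbb E[\mathbf 1_E(r+S)].$$
The second term is at most $2e^{-r}$. So is the third, by Cauchy–Schwarz and $\mathbb E(r+S)^2\le4\nu^2$. ∎

**Proof of Lemma 10.** The high part has at most $K=\lceil150^2\nu/m^2\rceil$ elements.

(i) Let $x_1\ge x_2\ge\cdots$ be the numbers $\sqrt{\lambda/\nu}$, padded with zeros. Then $\|x\|_2\le1$. By Lemma 1(i) and data processing, two high parts satisfy $B\le n\|x-x'\|_2^2$.

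Let $m'$ be the power of two in $[m,2m)$, and let $L$ be the least positive integer with $2^Lm'>K$. Then $L=O(\log(2+n/m^3))$.

For $i<m'$, specify the integers $\lfloor m^{3/2}x_i\rfloor$. They are sorted and their squares sum to at most $m^3$. By Lemma 6(i), there are $e^{O(m)}$ possibilities. These coordinates then contribute at most $2/m^2$ to $\|x-x'\|_2^2$.

Divide the remaining coordinates into the blocks $[k_j,2k_j)$, where $k_j=2^jm'$ and $0\le j<L$. By monotonicity,
$$\sum_jk_jx_{k_j}^2\le2\sum_j\sum_{k_j/2<i\le k_j}x_i^2\le2.$$
Specify the integers $z_j=\lceil x_{k_j}\sqrt{k_jL}\rceil$. By Cauchy–Schwarz, $\sum_jz_j\le3L$, so there are at most $2^{4L}$ possibilities.

Block $j$ is a nonincreasing vector with $k_j$ entries in $[0,z_j/\sqrt{k_jL}]$. Lemma 8 partitions such vectors into $e^{O(z_jm)}$ sets of Euclidean diameter at most $1/(m\sqrt L)$. Specify one set for each block.

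In all there are $e^{O(mL)}$ classes, and within each $\|x-x'\|_2^2\le3/m^2$.

(ii) Classify by the multiset of the integers $\lceil e^r\sqrt\lambda\rceil$. To count the classes, first choose the multiset of the integers $\lceil\sqrt\lambda\rceil$. Their squares sum to at most $2\nu+2K=O(n)$, so Lemma 6(i) allows $e^{O(n^{1/3})}$ choices. Each element then has at most $e^r+2$ refinements, which gives a further factor $e^{O(rK)}$.

Use as the code the profile distribution of the parameters $(e^{-r}\lceil e^r\sqrt\lambda\rceil)^2$. By Lemma 1(i), the redundancy and the diameter are both at most $4Ke^{-2r}$. ∎

**Proof of Lemma 11.** Consider a bin $(x,x+\Delta]$ of width $h$ with record $(k,s)$, where $k\ge1$. Put $\lambda_0=x+s\Delta/k$. The corresponding $a_i$ lie in an interval of length at most $h$ that contains $0$, and $0\le\sum_ia_i\le h$.

Sort the $a_i$ and deal them cyclically into $g=\lceil2kh^4/r\rceil\le k$ groups. Each group has size $k'\le k/g+1$, so $k'h^4\le r/2+h^4\le r$.

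To compare two groups, pair the elements dealt in the same round. The pairs span intervals with disjoint interiors, so their differences total at most $h$. At most one element is unpaired, and its absolute value is at most $h$. Any two group sums therefore differ by at most $2h$. The average group sum lies in $[0,h]$, so every group sum has absolute value at most $3h\le0.3$.

Finally, $g\le1+6kx/(rm^2)$, and the sum of $kx$ over the bins is at most $\nu$. ∎

**Proof of Lemma 12.** List the $k$ counts, including zeros, in uniformly random order. Let $f_a$ be the density of this vector with respect to ${\rm poi}(\lambda_0)^{\otimes k}$. Norms and inner products below are in $L^2$ of that measure. The profile is a function of the vector, so it suffices to prove the claims for the $f_a$.

*Expansion.* By Lemma 1(iii), with $\sigma$ a uniform permutation,
$$\langle f_a,f_{a'}\rangle=\mathbb E_\sigma\exp\Big(\sum_ia_ia'_{\sigma(i)}\Big).$$

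Let $\mathcal O$ range over the orbits of multi-indices $\alpha\in\{0,1,\dots\}^k$ under permutation of coordinates. The degree $\sum_i\alpha_i$ and the product $\alpha!=\prod_i\alpha_i!$ are constant on each orbit. Define the homogeneous symmetric polynomials
$$c_{\mathcal O}(a)=\sum_{\alpha\in\mathcal O}\frac{a^\alpha}{\sqrt{|\mathcal O|\,\alpha!}}.$$
Expanding the exponential and averaging each monomial over $\sigma$ gives, for $z\ge0$,
$$\mathbb E_\sigma\exp\Big(z\sum_ia_ia'_{\sigma(i)}\Big)=\sum_{\mathcal O}z^{\deg\mathcal O}c_{\mathcal O}(a)\,c_{\mathcal O}(a').$$
In particular,
$$\|f_a-f_{a'}\|^2=\sum_{\mathcal O}\big(c_{\mathcal O}(a)-c_{\mathcal O}(a')\big)^2. \tag{11}$$

*Size of the coefficients.* Let $W=\sum_ia_ia_{\sigma(i)}$ and $h=\max_ia_i-\min_ia_i$. Then $\mathbb EW=(\sum_ia_i)^2/k\le0.09$.

Following Maurey [13], reveal $\sigma(1),\sigma(2),\dots$ in turn. Given the earlier values, exchanging two possible values $v,v'$ of $\sigma(i)$ is a bijection between their completions. It changes $W$ by $\pm(a_i-a_j)(a_v-a_{v'})$ for some $j$, hence by at most $h^2$. Each increment of the Doob martingale of $W$ therefore lies, conditionally, in an interval of length $h^2$. Hoeffding's lemma and $kh^4\le r$ give
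$$\sum_{\mathcal O}z^{\deg\mathcal O}c_{\mathcal O}(a)^2=\mathbb Ee^{zW}\le\exp(0.09z+z^2r/8). \tag{12}$$

*Part (i).* With $z=r=1$, we get $\|f_a-1\|^2=\|f_a\|^2-1\le e^{0.215}-1<1/4$. Any two members are thus within total variation $1/2$, and (2) gives $B\le\log2$.

*Part (ii).* With $z=e$, the right side of (12) is at most $e^{2r}$. Setting $d=6r$, we obtain
$$\|f_a\|^2\le e^{2r},\qquad|c_{\mathcal O}(a)|\le e^r,\qquad\sum_{\deg\mathcal O>d}c_{\mathcal O}(a)^2\le e^{-4r}. \tag{13}$$

Orbits correspond to integer partitions with at most $k$ parts, so at most $2^d$ orbits have degree at most $d$. For each of them, $c_{\mathcal O}$ is a polynomial of degree at most $d$ in the $d$ power sums $\sum_ia_i,\dots,\sum_ia_i^d$.

Classify $a$ by the signs of $c_{\mathcal O}(a)-\theta$, for all these orbits and all multiples $\theta$ of $e^{-5r}$ in $[-e^r,e^r]$. The number of these polynomials is between $d$ and $3e^{12r}$. By Lemma 7, applied with the power sums as variables, there are at most $(24e^{12r+1})^{6r}=e^{O(r^2)}$ classes.

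If $a$ and $a'$ are in the same class, their coefficients of degree at most $d$ differ by at most $e^{-5r}$. By (11) and (13),
$$\|f_a-f_{a'}\|^2\le2^{6r}e^{-10r}+4e^{-4r}\le5e^{-4r}.$$

Fix a representative $a'$ of the class. Use the code with density $g=(1-\eta)f_{a'}+\eta$, where $\eta=e^{-3r}$. KL divergence is at most $\chi^2$ divergence and $g\ge\eta$, so every $a$ in the class satisfies
$$D(f_a\|g)\le\frac{\|f_a-g\|^2}{\eta}\le\frac{2\|f_a-f_{a'}\|^2}{\eta}+2\eta\|f_{a'}-1\|^2\le12e^{-r}.\qquad∎$$

**Proof of Lemma 15.** Let $\lambda_i$ and $\lambda'_i$ be the parameters of the two cells, and $P,P'$ their profile distributions. Choose $i_0$ with $\omega_{i_0}\ne\omega'_{i_0}$ and put $z=\lambda_{i_0}$. For the counts $X_i$, define
$$T=\prod_{i=1}^{r^2}(X_i-z).$$
This is a function of the cell's profile, because the number of symbols is known. By independence,
$$\mathbb ET=0,\qquad\mathbb E'T=\prod_i(\lambda'_i-z),\qquad\mathbb ET^2=\prod_i\psi(\lambda_i),\qquad\mathbb E'T^2=\prod_i\psi(\lambda_i'),$$
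where $\psi(\lambda)=(\lambda-z)^2+\lambda$.

For $\lambda\ge m^2$, the derivative of $\log\psi$ has absolute value at most $\lambda^{-1/2}+\lambda^{-1}\le2/m$. Since $|\lambda_i-\lambda'_i|\le me^{-r}$,
$$\mathbb ET^2\le\exp(2r^2e^{-r})\,\mathbb E'T^2\le3\,\mathbb E'T^2.$$
By Cauchy–Schwarz,
$$(\mathbb E'T)^2=\Big(\sum(P'-P)T\Big)^2\le\sum|P'-P|\cdot\sum(P+P')T^2\le8\,d_{\rm TV}(P,P')\,\mathbb E'T^2.$$

We have $\lambda_i'\le2m^2$ and $|\lambda'_{i_0}-z|\ge me^{-2r}$. For $i\ne i_0$, we have $|\lambda'_i-z|\ge|i-i_0|\,m/(2r)$. Euler's product gives $\prod_{l\ge1}(1+x^2/l^2)=\sinh(\pi x)/(\pi x)\le e^{\pi x}$, so
$$\frac{\mathbb E'T^2}{(\mathbb E'T)^2}=\prod_i\Big(1+\frac{\lambda'_i}{(\lambda'_i-z)^2}\Big)\le3e^{4r}\prod_{l\ge1}\Big(1+\frac{8r^2}{l^2}\Big)^2\le3e^{(4+2\pi\sqrt8)r}\le3e^{22r}.$$
Hence $d_{\rm TV}(P,P')\ge e^{-22r}/24\ge e^{-25r}$. ∎

**Proof of Lemma 17.** Let $V$ be the sorted vector of square roots of the counts, padded with zeros to length $k$. It is a function of the profile. Sorting two vectors does not increase their Euclidean distance, so under $\Lambda$,
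$$\|V-x\|_2^2\le\sum_i(\sqrt{X_i}-\sqrt{\lambda_i})^2.$$

Integrating the tail bound of Lemma 1(ii) gives $\mathbb E\exp\big(\frac12(\sqrt{X_i}-\sqrt{\lambda_i})^2\big)\le3$. With $d=\|x-x'\|_2$, Markov's inequality yields
$$P_\Lambda\big(\|V-x\|_2\ge d/2\big)\le3^ke^{-d^2/8},$$
and the same holds for $\Lambda'$ and $x'$.

The set $A=\{\|V-x\|_2<d/2\}$ therefore satisfies the hypothesis of (10) with $\epsilon=3^ke^{-d^2/8}$. Thus
$$B(P_\Lambda,P_{\Lambda'})\ge\frac{d^2}{16}-\frac k2\log3-\log2\ge\frac{d^2}{16}-2k.\qquad∎$$
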